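# Sublinear MEMR: Logarithmic Regret for Ranking from a Small Part of Each Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin equipped monotone retargeting (MEMR) learns permutations online with logarithmic regret, provided that the complete order of every list is revealed. We show that almost all of this feedback is unnecessary. On lists of $m$ items, the same expected regret is attained with an average of $O(m^{1/3}\log m)$ pairwise comparisons per round. If the learner may instead look up the item at a given position, $O(\log^4 m)$ lookups suffice. Both guarantees hold against adaptive adversaries, in any dimension, and for every smooth, strongly convex Bregman divergence. We also prove a lower bound that determines the optimal regret for every comparison budget up to logarithmic factors. In particular, the exponent $1/3$ cannot be improved.

## 1 INTRODUCTION

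A ranking system learns from examples of correct orders, and these are expensive. Sorting $m$ items takes on the order of $m\log m$ judgments. Point-wise and pair-wise costs avoid this expense, because they are averages and can be subsampled. A list-wise cost couples all the items, so its gradient on a subsample is biased.

Monotone retargeting [2] is a list-wise method that regresses on the best targets consistent with the order. Acharyya and Ghosh [1] added margins between the targets and posed an online game. Their Theorem 1, an application of [10], gives regret $O(L^2\sigma^{-1}\log T)$ over $T$ rounds for $\sigma$-strongly convex costs. As in [10], we read $L$ as a bound on the norm of the gradient. Every round uses the whole permutation and solves an isotonic regression on all $m$ items.

Related work falls into three groups. (i) For general strongly convex costs the rate is optimal [11]. Later algorithms adapt to unknown curvature [4, 17] and to changing environments [19], but they take an exact gradient as input. (ii) Chaudhuri and Tewari [7] obtain $O(T^{2/3})$ regret for several other ranking costs from the relevance grades of the top few items. Their feedback is not comparable to ours. (iii) Active ranking recovers a single order, either from a near-linear number of comparisons [3] or under the assumption that the order follows a geometric model [13]. To our knowledge, no earlier method has logarithmic regret for the retargeting cost with $o(m)$ queries per list.

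We keep the costs and the comparator of [1] and withhold the order. (i) With $O(\log^4m)$ expected lookups per round, we recover the full-feedback rate. For the squared loss, this cuts the update time in dimension $d$ from $O(dm)$ to $O(d\log^4m)$, even when the order is free. (ii) With $q$ expected comparisons per round, and with the scale parameters held fixed, we obtain regret
$$O\Big(\log T+\frac{M^{1/3}\log M}{q}\,\log\Big(1+\frac{qT}{M}\Big)\Big),\qquad M=\min\{m,qT\}.$$
(iii) We prove that this is optimal within a factor $O(\log^3M)$. (iv) We prove that the $\log T$ term is necessary in this game even with full feedback.

Several of our tools are borrowed. Randomized multilevel estimation is due to Giles [8] and Rhee and Glynn [16], and was applied to gradients in [12, 15]. Our cube-root estimate adapts the martingale method of Zhang [18] for isotonic regression. Sublinear estimation of the distance to monotonicity appears in [5]. The lower bound uses moment matching as in [6, 14]. Our contributions are the gradient estimators for retargeting, the hard family of lists, and the resulting trade-off.

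We use the following **notation**. Feature and parameter vectors are bold, and $\|\cdot\|$ is the Euclidean norm. For a random scalar, $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. $\mathrm{PAV}$ denotes Euclidean projection onto nondecreasing sequences, which the pool adjacent violators algorithm computes in linear time.

## 2 BACKGROUND

The **Bregman divergence** of a scalar convex function $\phi$ with conjugate $\psi$ satisfies $D_\phi(r\|\psi'(z))=\phi(r)+\psi(z)-rz$.

**Retargeting with Margins:** Number the positions of a list from $1$ (least relevant) to $m$. The item in position $j$ has features $\boldsymbol a_j\in\mathbb R^d$ with $\|\boldsymbol a_j\|\le1$. Its score is $z_j=\langle\boldsymbol a_j,\boldsymbol w\rangle$, where $\boldsymbol w$ lies in a compact convex set $\mathcal W$.

Let $0\le\tau_1\le\dots\le\tau_m$ be the cumulative margins. Targets $r_j=x_j+\tau_j$ respect the margins exactly when $x$ is nondecreasing. With $\mathcal R=\{x:\alpha\le x_1\le\dots\le x_m\le\beta\}$, the cost of the list is
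$$G(\boldsymbol w)=\frac{C_0}2\|\boldsymbol w\|^2+\min_{x\in\mathcal R}\frac1m\sum_{j=1}^m\big[\rho(z_j)+\Phi_j(x_j)-z_j(x_j+\tau_j)\big].\tag{1}$$
The fixed margin cost of [1], with regularization weights $C_w,C_r$ and center $r_0$, corresponds to
$$\rho(z)=\psi(z)+\tfrac12C_wz^2,\qquad \Phi_j(y)=\phi(y+\tau_j)+C_rD_\phi(y+\tau_j\|r_0).$$

We assume that $\rho$ and the $\Phi_j$ are continuously differentiable. We also assume the following for all $j$, all $y\in[\alpha,\beta]$ and all $|z|\le\max_{\mathcal W}\|\boldsymbol w\|$.

- **(A1)** $\Phi_j$ is $s$-strongly convex.
- **(A2)** $|\Phi_j'(y)-z|\le sB$ and $|\rho'(z)-y-\tau_j|\le B$.
- **(A3)** $\sum_{j<m}\max_y|\Phi'_{j+1}(y)-\Phi'_j(y)|\le sB$ and $\tau_m-\tau_1\le B$.

These conditions only name a scale. As in the online model of [1], let $\phi$ be strongly convex with Lipschitz derivative. An endpoint of $[\alpha,\beta]$ placed beyond all roots of $\Phi_j'(y)=z$ has no effect, and $\alpha=0$ gives the floor on the targets used in [1]. The conditions then hold with a $B$ that depends on $\phi$, the regularization, the radius of $\mathcal W$ and $\tau_m$, but not on $m$ or $d$. For the squared loss with $C_w=C_r=0$, the unit ball and $\tau_m\le1$, one may take $[\alpha,\beta]=[-2,1]$ and $B=3$.

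The minimizer $x$ in (1) is unique, so Danskin's theorem gives
$$\nabla G(\boldsymbol w)=C_0\boldsymbol w+\boldsymbol g,\qquad \boldsymbol g=\frac1m\sum_j\boldsymbol a_j\big(\rho'(z_j)-x_j-\tau_j\big).\tag{2}$$

**The Online Game:** In round $t$, an adaptive adversary presents the features of at most $m$ items and fixes their hidden order. The learner chooses $\boldsymbol w_t\in\mathcal W$ and incurs the cost $G_t(\boldsymbol w_t)$, without observing its value. Each $G_t$ has the form (1), is $\sigma$-strongly convex, and satisfies $\|\nabla G_t\|\le L$ on $\mathcal W$.

The functions $\rho,\Phi_j$ and the margins are then disclosed. The order can be reached only through queries, of which we consider two kinds.

- A *comparison* tells which of two named items is ranked higher.
- A *probe* tells which item occupies a named position.

A learner has *budget* $q\ge1$ if it makes at most $q$ queries in expectation in each round. Its regret is
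$$\mathrm{Reg}_T=\sum_{t\le T}G_t(\boldsymbol w_t)-\min_{\boldsymbol u\in\mathcal W}\sum_{t\le T}G_t(\boldsymbol u).$$

**Two Cited Results:** The lower bound uses the following facts.

*Moment matching* ([6, Lemma 1]; see also [14]). For every even $k\ge2$, there are probability measures $\nu_+,\nu_-$ on $[-1,1]$ whose first $k$ moments agree and for which $\int|x|\,d\nu_+-\int|x|\,d\nu_-\ge c/k$.

*The van Trees inequality* [9]. Let $\theta$ have a smooth prior density on an interval, vanishing at the endpoints and with finite Fisher information $J$. Suppose that a regular experiment has Fisher information at most $I$ at every $\theta$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(I+J)$.

## 3 FORMULATION

The learner runs gradient descent on an estimate of (2). The construction has two parts.

**Stability:** We first bound how far the optimal targets move when the list is subsampled (Section 3.1). This gives biased estimators for both kinds of query (Sections 3.2 and 3.3).

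**Bias:** A constant bias can cause linear regret. We remove it by drawing a large sample on rare occasions (Section 3.4), and then bound the regret (Section 3.5).

### 3.1 Stability of the Targets

Let $f=(f_1,\dots,f_m)$ be continuous nondecreasing functions on $[\alpha,\beta]$. A *fit* of $f$ is a minimizer of $\sum_j\int_\alpha^{x_j}f_j$ over $\mathcal R$. We set $x_j=\alpha$ for $j<1$ and $x_j=\beta$ for $j>m$.

Call $f$ *steep* if $f_j(y')-f_j(y)\ge y'-y$ whenever $y'\ge y$. A steep family has a unique fit. The minimizer in (1) is the fit of
$$f_j(y)=(\Phi_j'(y)-z_j)/s.\tag{3}$$
This family is steep and satisfies $|f_j|\le B$, which forces $\beta-\alpha\le2B$.

We use first-order optimality in the following form. If the coordinates of a fit in a set $S$ can all be lowered by a small common amount within $\mathcal R$, then $\sum_Sf_j(x_j)\le0$. If they can be raised, then $\sum_Sf_j(x_j)\ge0$.

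**Lemma 1.** *Let $f$ be steep with fit $x$, and let $\hat x$ be a fit of $\hat f$.*

*(a) If $\hat f$ is steep, then $\sum_j|\hat x_j-x_j|\le\sum_j\max_y|\hat f_j(y)-f_j(y)|$.*

*(b) Fix $j$, an integer $h\ge0$, and $\lambda>0$ with $y:=x_{j+h}+\lambda<\beta$. Let $i_1$ be the last index with $x_{i_1}=x_{j+h}$. If $\hat x_j>y$, then for some $i_0\le j$,*
$$\sum_{i=i_0}^{i_1}\big(f_i(y)-\hat f_i(y)\big)\ge\lambda(i_1-i_0+1).$$
*The mirror statement holds for the event $\hat x_j<x_{j-h}-\lambda$.*

*Proof.* (a) Let $S=\{j:x_j>\hat x_j\}$. For small $\epsilon>0$, both
$$x-\epsilon1_S=\max\{x-\epsilon,\min(x,\hat x)\}\quad\text{and}\quad\hat x+\epsilon1_S=\min\{\hat x+\epsilon,\max(x,\hat x)\}$$
lie in $\mathcal R$. Hence $\sum_Sf_j(x_j)\le0\le\sum_S\hat f_j(\hat x_j)$, and
$$\sum_S(x_j-\hat x_j)\le\sum_S\big(f_j(x_j)-f_j(\hat x_j)\big)\le\sum_S(\hat f_j-f_j)(\hat x_j).$$
Add the same inequality with the two families exchanged.

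(b) Let $i_0$ be the first index with $\hat x_{i_0}>y$. The coordinates $i_0,\dots,i_1$ of $\hat x$ can be lowered, so over this range $\sum\hat f_i(y)\le\sum\hat f_i(\hat x_i)\le0$. The same coordinates of $x$ can be raised, and each is at most $y-\lambda$. Therefore
$$\sum f_i(y)\ge\sum\big(f_i(x_i)+\lambda\big)\ge\lambda(i_1-i_0+1).\qquad\square$$

**Lemma 2.** *Let $\zeta_1,\zeta_2,\dots$ be independent and centered, with $|\zeta_i|\le2B/p$ and $\mathbb E\zeta_i^2\le B^2/p$. For $0<\lambda\le2B$,*
$$\mathbb P\big(\exists\,l\ge h:\ \zeta_1+\dots+\zeta_l\ge\lambda l\big)\le\exp\big(-3ph\lambda^2/(16B^2)\big).$$

*Proof.* Put $u=p\lambda/(4B^2)$. Since $|u\zeta_i|\le1$, we have $\mathbb Ee^{u\zeta_i}\le1+u^2B^2/p\le e^{u\lambda/4}$. Thus $\exp(u\sum_{i\le l}\zeta_i-lu\lambda/4)$ is a nonnegative supermartingale starting at $1$. On the event in question it reaches $e^{3u\lambda h/4}$. Apply the maximal inequality. $\square$

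**Proposition 1.** *Let $f$ be steep with $|f_j|\le B$ and fit $x$. Let $1\le n\le m$ and $p=n/m$. Let $\hat x$ be a fit of a random family $\hat f$ satisfying*
$$\mathbb E\hat f_j(y)=f_j(y),\qquad|\hat f_j(y)|\le B/p,\qquad\mathbb E\hat f_j(y)^2\le B^2/p.$$
*Suppose the positions split into two fixed classes, with the $\hat f_j$ independent within each class. Cut the positions into consecutive blocks $J$ of length $h=\lceil mn^{-1/3}\rceil$, the last possibly shorter. Then*
$$\sum_J\Big\|\max_{j\in J}|\hat x_j-x_j|\Big\|_4\lesssim B.$$

*Proof.* The event $\hat x_j>x_{j+h}+\lambda$ is empty unless Lemma 1(b) applies. In that lemma, $y$ and $i_1$ are deterministic and the sum has more than $h$ terms. One of the two classes supplies at least half of the sum. Apply Lemma 2 to each class with slope $\lambda/2$, summing backwards from $i_1$ and replacing the terms of the other class by zero. This gives
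$$\mathbb P(\hat x_j>x_{j+h}+\lambda)\le2\exp\big(-3ph\lambda^2/(64B^2)\big).$$
Since $ph\ge n^{2/3}$, integration yields $\|(\hat x_j-x_{j+h})_+\|_4\lesssim Bn^{-1/3}$. The same bound holds for $(x_{j-h}-\hat x_j)_+$.

On a block $J=[j_0,j_1]$, monotonicity gives
$$\max_{j\in J}|\hat x_j-x_j|\le(x_{j_1+h}-x_{j_0-h})+(\hat x_{j_1}-x_{j_1+h})_++(x_{j_0-h}-\hat x_{j_0})_+.$$
Each increment of $x$ occurs in at most four of the first terms, so these sum to at most $8B$. There are at most $2n^{1/3}$ blocks, so the other terms contribute $O(B)$. $\square$

### 3.2 Gradients from Comparisons

Sorting a sample does not reveal the positions of its items in the full list, and the margins depend on those positions. We therefore estimate the positions too. For $1\le n\le m$ and $p=n/m$, proceed as follows.

1. Keep each item independently with probability $p$, and sort the kept items. Denote their unknown positions by $j_1<\dots<j_N$.
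2. Put $\tilde\jmath_k=\min\{m,\lceil k/p\rceil\}$.
3. Compute the fit $\tilde x$ of the $N$ functions $(\Phi'_{\tilde\jmath_k}(y)-z_{j_k})/s$.
4. Return $\boldsymbol Y_n=\frac1n\sum_{k\le N}\boldsymbol a_{j_k}\big(\rho'(z_{j_k})-\tilde x_k-\tau_{\tilde\jmath_k}\big)$.

**Proposition 2.** *The procedure uses $O(n\log2n)$ comparisons in expectation, and $\mathbb E\|\boldsymbol Y_n-\boldsymbol g\|^2\lesssim B^2n^{-2/3}$. Moreover, $\boldsymbol Y_m=\boldsymbol g$.*

*Proof.* The first claim is the cost of merge sort on a binomial sample, and the last is immediate.

Let $S$ be the set of kept positions. With $f$ as in (3), let $\hat x$ be a fit of $\hat f_j=1_{j\in S}f_j/p$. Its restriction to $S$ is the fit that step 3 would produce with the true positions. The error has three sources.

*Sampling the sum.* The vector $\frac1n\sum_{S}\boldsymbol a_j(\rho'(z_j)-x_j-\tau_j)$ has mean $\boldsymbol g$. By (A2), its mean squared error is at most $B^2/n$.

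*Refitting on the sample.* Each block $J$ of Proposition 1 satisfies $\big\||S\cap J|\big\|_4\lesssim ph\lesssim n^{2/3}$. The Minkowski and Cauchy–Schwarz inequalities give
$$\Big\|\frac1n\sum_{j\in S}|\hat x_j-x_j|\Big\|_2\le\frac1n\sum_J\big\||S\cap J|\big\|_4\Big\|\max_{j\in J}|\hat x_j-x_j|\Big\|_4\lesssim Bn^{-1/3}.$$

*Estimating the positions.* Let $N_i=|S\cap[1,i]|$ and $U=1+\max_i|N_i-pi|$. Doob's inequality gives $\|U\|_2\le1+2\sqrt n$.

For $i<m$, the sets $\{k:j_k\le i\}$ and $\{k:\tilde\jmath_k\le i\}$ are initial segments of sizes $N_i$ and $\min\{N,\lfloor pi\rfloor\}$. So the cut between $i$ and $i+1$ separates $j_k$ from $\tilde\jmath_k$ for at most $U$ values of $k$. Summing over cuts and using (A3) and Lemma 1(a), we get
$$\sum_k|\tilde x_k-\hat x_{j_k}|\le BU,\qquad\sum_k|\tau_{\tilde\jmath_k}-\tau_{j_k}|\le BU.$$
This source contributes $O(Bn^{-1/2})$ in root mean square. Adding the three errors proves the claim. $\square$

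### 3.3 Targets from Probes

Probes let us sample densely near a chosen position $j$. For $n\ge1$, keep each position $i$ independently with probability
$$p_i=\min\big\{1,\ n2^{-\lfloor\log_2(|i-j|+1)\rfloor}\big\}.$$
Probe the kept positions, fit the functions $f_i/p_i$ on them, and let $X_{j,n}$ be the fitted value at $j$. Position $j$ is always kept.

**Proposition 3.** *The procedure uses $O(n\log2m)$ probes in expectation, and $\mathbb E(X_{j,n}-x_j)^2\lesssim B^2\log(2m)/n$. If $n\ge m$, then $X_{j,n}=x_j$.*

*Proof.* Each dyadic range of distances contributes at most $2n$ to $\sum_ip_i$. If $n\ge m$, every $p_i$ equals $1$.

For the error, set $\hat f_i=f_i/p_i$ on kept positions and $\hat f_i=0$ elsewhere. Apply Lemma 1(b) with $h=0$, noting that the interval $[i_0,i_1]$ contains $j$.

Consider the intervals of this form whose length lies in $[2^k,2^{k+1})$. All their positions have $p_i\ge p:=\min\{1,n2^{-k-1}\}$. If $p=1$, the sum in Lemma 1(b) vanishes. Otherwise, Lemma 2 with $h=2^k$ bounds the probability that some such interval satisfies the inequality by $\exp(-3n\lambda^2/(32B^2))$.

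A union bound over $k$ and the two signs gives
$$\mathbb P(|X_{j,n}-x_j|>\lambda)\le2(1+\log_2m)\exp\big(-3n\lambda^2/(32B^2)\big).$$
Integrate this against $2\lambda\,d\lambda$. $\square$

### 3.4 Removing the Bias

The next lemma is a Poisson form of the multilevel construction of [8, 16]. The variance of a random vector means its mean squared distance from its expectation.

**Lemma 3.** *For $k=0,\dots,\bar k$, suppose a random vector $\boldsymbol D_k$ with $\mathbb E\|\boldsymbol D_k\|^2\le v_k$ can be drawn with at most $c_k$ expected queries. Put $\Sigma=\sum_k\sqrt{v_kc_k}$. Then $\sum_k\mathbb E\boldsymbol D_k$ has an unbiased estimator with at most $q$ expected queries and variance at most $\Sigma^2/q$.*

*Proof.* Let $\pi_k=q\sqrt{v_k/c_k}/\Sigma$. Independently for each $k$, add up a Poisson$(\pi_k)$ number of independent copies of $\boldsymbol D_k/\pi_k$. Then sum over $k$. The mean is $\sum_k\mathbb E\boldsymbol D_k$, the expected cost is at most $\sum_k\pi_kc_k=q$, and the variance is $\sum_k\mathbb E\|\boldsymbol D_k\|^2/\pi_k\le\Sigma^2/q$. $\square$

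**Corollary 1.** *The vector $\boldsymbol g$ has the following estimators with budget $q$.*

*(a) With probes: no bias, and variance $O(B^2\log^4(2m)/q)$.*

*(b) With comparisons, for any cutoff $1\le n\le m$: variance $O(B^2n^{1/3}\log(2n)/q)$ and squared bias $O(B^2n^{-2/3})$. The bias is zero if $n=m$.*

*Proof.* (a) Let $\bar k=\lceil\log_2m\rceil$. In each draw, choose $j$ uniformly at random and set
$$\boldsymbol D_0=\boldsymbol a_j(\rho'(z_j)-X_{j,1}-\tau_j),\qquad\boldsymbol D_k=\boldsymbol a_j(X_{j,2^{k-1}}-X_{j,2^k}).$$
The means telescope to $\boldsymbol g$. Proposition 3 allows $v_k=CB^22^{-k}\log2m$ and $c_k=C2^k\log2m$. Hence $\Sigma\lesssim B\log^22m$.

(b) Let $\bar k=\lceil\log_2n\rceil$ and $n_k=\min\{m,2^k\}$. Set $\boldsymbol D_0=\boldsymbol Y_1$ and $\boldsymbol D_k=\boldsymbol Y_{n_k}-\boldsymbol Y_{n_{k-1}}$. The means telescope to $\mathbb E\boldsymbol Y_{n_{\bar k}}$, whose distance from $\boldsymbol g$ is bounded by Proposition 2. That proposition also allows $v_k=CB^22^{-2k/3}$ and $c_k=C(k+1)2^k$. Hence $\Sigma\lesssim Bn^{1/6}\sqrt{\log2n}$. $\square$

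### 3.5 Online Algorithm with Few Queries

In round $t$, the learner estimates $\boldsymbol g$ at $\boldsymbol w_t$ by Corollary 1. With comparisons, the cutoff is the smaller of $qt$ and the length of the list. Adding $C_0\boldsymbol w_t$ gives an estimate $\hat{\boldsymbol g}_t$ of $\nabla G_t(\boldsymbol w_t)$. The update is
$$\boldsymbol w_{t+1}=\mathrm{Proj}_{\mathcal W}\Big(\boldsymbol w_t-\frac2{\sigma t}\hat{\boldsymbol g}_t\Big).\tag{4}$$

**Lemma 4.** *Suppose that, conditionally on everything before the queries of round $t$, the estimate $\hat{\boldsymbol g}_t$ has variance at most $V_t$ and bias of norm at most $\gamma_t$. Then*
$$\mathbb E\,\mathrm{Reg}_T\le\frac1\sigma\sum_{t\le T}\Big(\frac{2L^2+3V_t}t+4\gamma_t^2\Big).$$

*Proof.* Write $\hat{\boldsymbol g}_t=\nabla G_t(\boldsymbol w_t)+\boldsymbol b_t+\boldsymbol\zeta_t$, where $\boldsymbol b_t$ is the bias. Put $\boldsymbol e_t=\boldsymbol w_t-\boldsymbol u$. By strong convexity, the regret against $\boldsymbol u$ is at most
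$$\sum_t\Big[\langle\hat{\boldsymbol g}_t,\boldsymbol e_t\rangle-\frac\sigma4\|\boldsymbol e_t\|^2\Big]+\sum_t\Big[-\langle\boldsymbol b_t,\boldsymbol e_t\rangle-\frac\sigma8\|\boldsymbol e_t\|^2\Big]+\sum_t\Big[-\langle\boldsymbol\zeta_t,\boldsymbol e_t\rangle-\frac\sigma8\|\boldsymbol e_t\|^2\Big].$$

Update (4) gives
$$\langle\hat{\boldsymbol g}_t,\boldsymbol e_t\rangle\le\frac{\sigma t}4\big(\|\boldsymbol e_t\|^2-\|\boldsymbol e_{t+1}\|^2\big)+\frac{\|\hat{\boldsymbol g}_t\|^2}{\sigma t}.$$
So the first sum is at most $\sum_t\|\hat{\boldsymbol g}_t\|^2/(\sigma t)$, where $\mathbb E\|\hat{\boldsymbol g}_t\|^2\le2L^2+2\gamma_t^2+V_t$. The second sum is at most $2\sum_t\gamma_t^2/\sigma$.

In the third sum, the best $\boldsymbol u$ depends on the noise. Put $\boldsymbol y_t=\boldsymbol w_t+4\boldsymbol\zeta_t/\sigma$. The sum equals $\frac\sigma8\sum_t(\|\boldsymbol w_t-\boldsymbol y_t\|^2-\|\boldsymbol u-\boldsymbol y_t\|^2)$. Writing $\bar{\boldsymbol y}_t$ for the running mean, we have
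$$\min_{\boldsymbol u\in\mathbb R^d}\sum_t\|\boldsymbol u-\boldsymbol y_t\|^2=\sum_{t\ge2}\Big(1-\frac1t\Big)\|\boldsymbol y_t-\bar{\boldsymbol y}_{t-1}\|^2.$$
Since $\boldsymbol w_t$ is the conditional mean of $\boldsymbol y_t$, we have $\mathbb E\|\boldsymbol y_t-\bar{\boldsymbol y}_{t-1}\|^2\ge\mathbb E\|\boldsymbol y_t-\boldsymbol w_t\|^2$. The expected supremum of the third sum is therefore at most $\sum_t2V_t/(\sigma t)$. Add the three bounds. $\square$

**Theorem 1.** *Let $M=\min\{m,qT\}$. Against every adaptive adversary, algorithm (4) with budget $q$ satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le\frac{2L^2}\sigma(1+\log T)+\frac{CB^2}{\sigma q}\cdot\begin{cases}\log^4(2m)\,\log(2T)&\text{with probes},\\[2pt] M^{1/3}\log(2M)\,\log(1+qT/M)&\text{with comparisons}.\end{cases}$$

*Proof.* For probes, insert Corollary 1(a) into Lemma 4.

For comparisons, let $M_t=\min\{M,qt\}$. The bias in round $t$ vanishes unless $qt$ is less than the length of the list. By Corollary 1(b), both $V_t/t$ and $\gamma_t^2$ are therefore $O(B^2M_t^{1/3}\log(2M)/(qt))$. Splitting the sum at $t=M/q$ gives
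$$\sum_{t\le T}\frac{M_t^{1/3}}t\le M^{1/3}\Big(4+\log\frac{qT}M\Big)\lesssim M^{1/3}\log\Big(1+\frac{qT}M\Big).\qquad\square$$

**Summary:** The regret is $O((L^2+B^2)\sigma^{-1}\log2T)$ with $\log^4(2m)$ probes per round, or with $\min\{m^{1/3}\log2m,\sqrt T\}$ comparisons per round. Multiplying these budgets by a factor that depends only on $B/L$ gives the $O(L^2\sigma^{-1}\log T)$ bound of [1]. One comparison per round, on average, already gives regret $O(T^{1/3}\log T)$ on lists of any length.

For the squared loss, every fit is a weighted, clipped PAV computation, and the samples can be drawn by geometric skips. Given random access to the features and the $\tau_j$, a round then takes $O(dq+\log m)$ expected arithmetic operations and one projection.

## 4 LOWER BOUND

We now show that the comparison bound is nearly optimal. Take the squared loss with $d=2$, $C_w=C_r=0$ and $C_0=\sigma=1/24$. Let $\mathcal W$ be the unit ball and $[\alpha,\beta]=[-2,1]$. The total margin will be $1/2$, so $L$ and $B$ are absolute constants, and on $\mathcal W$,
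$$G(\boldsymbol w)=\frac\sigma2\|\boldsymbol w\|^2+\frac1{2m'}\big\|(z-\tau)-\mathrm{PAV}(z-\tau)\big\|^2,\tag{5}$$
where $m'$ is the length of the list. We use (5) to extend $G$ to $\mathbb R^2$. Its second term is convex and has a $1$-Lipschitz gradient.

**Theorem 2.** *There is an absolute constant $M_0$ such that the following holds in this game. If $M=\min\{m,qT\}\ge M_0$, then every learner with a budget of $q$ comparisons has, against some oblivious adversary,*
$$\mathbb E\,\mathrm{Reg}_T\gtrsim\log(1+T)+\frac{M^{1/3}}{q\log^2M}\log\Big(1+\frac{qT}M\Big).$$
*This remains true if each comparison also reveals the exact positions of its two items. The first term remains with full feedback.*

We construct random lists that depend on a parameter $\theta$. The optimal weights move with $\theta$, but a round reveals almost nothing about $\theta$ unless it uses a nearly linear number of comparisons.

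### 4.1 The Hard Lists

For a small absolute constant $c_0$, chosen in Lemma 5, set
$$k=2\lceil30\log M\rceil,\quad K=\Big\lfloor\frac{c_0M^{1/3}}k\Big\rfloor,\quad\ell=\Big\lfloor\frac M{12K}\Big\rfloor,\quad\delta=\frac1{4K},\quad n_*=kK^3.$$
For $M_0$ large, the length $m'=12K\ell$ lies in $[M/2,M]$, and $M/\log^2M\lesssim n_*\le K\ell$.

The bottom third of the list has features $(-1,0)$, and the middle third has features $(0,0)$. Both are in a fixed order. There is a margin of $1/2$ between these two thirds, and all other margins are zero.

The top third consists of $2K$ consecutive *windows*. Each window has a lower segment ($\chi=-1$) followed by an upper segment ($\chi=1$), both of length $\ell$. We index these positions by $(i,\chi,r)$, with $i\le2K$ and $r\le\ell$.

Fix $|\theta|\le\sigma/2$. Independently in each round, generate the top third as follows.

1. Draw $\omega,\xi\in\{\pm1\}$ with probability $(1+\theta\omega\xi)/4$.
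2. Draw $\mu_1/\delta,\dots,\mu_K/\delta$ independently from the measure $\nu_\xi$ of Section 2.
3. For $i\le K$, draw independent signs $\varepsilon(i,\chi,r)$ with means $\kappa_i+\chi\mu_i$, where $\kappa_i=(2i-2K-1)\delta$.
4. Give the *twin* position $(2K+1-i,\chi,r)$ the opposite sign.
5. Give each position the features $(1/2+\varepsilon/4,\ \omega\chi/2)$.

Every twin pair contains one sign of each kind. So each of the four possible feature vectors occurs exactly $K\ell$ times, once in each pair with the corresponding $\chi$. The adversary can thus present the same feature matrix in every round. It assigns the rows of each of the four kinds to their pairs by an independent uniform bijection.

The expected cost is $\bar G_\theta=\bar G_0+\theta\Delta$, where $\Delta=\mathbb E_{\theta=0}[\omega\xi G]$. Let $\boldsymbol w_\theta$ be its minimizer over $\mathbb R^2$.

### 4.2 Sensitivity of the Optimum

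**Lemma 5.** *For $c_0$ small enough, all $\boldsymbol w_\theta$ lie in $\mathcal W$, and $\|\boldsymbol w_\theta-\boldsymbol w_{\theta'}\|\gtrsim M^{-1/3}|\theta-\theta'|$.*

*Proof.* We first locate $\boldsymbol w_0$. Since $\bar G_0$ is even in its second coordinate, $\boldsymbol w_0$ has the form $(u,0)$.

At a point $(u,0)$ with $u\in[1/3,1/2]$, the vector $z-\tau$ equals $-u$ on the bottom third and $-1/2$ on the middle third. These pool at $-(u+1/2)/2$. Every entry in the top third is at least $u/4-1/2\ge-(u+1/2)/2$, so the top third is fitted separately. Thus
$$\bar G_0(u,0)=\frac{(1/2-u)^2}{12}+\frac{(\sigma+v)u^2}2,\qquad v=\frac{\mathbb E\|\varepsilon-\mathrm{PAV}(\varepsilon)\|^2}{16m'}\le\frac1{48}.$$
The stationary point $u=1/(2+12(\sigma+v))$ lies in $(1/3,1/2)$. By convexity, it gives $\boldsymbol w_0$.

Next we bound $\eta:=\|\nabla\Delta(\boldsymbol w_0)\|$ from below. The twins give $\sum\chi\varepsilon=0$ over the top third, so (2) yields
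$$\partial_2\Delta(\boldsymbol w_0)=-\frac u{8m'}\,\mathbb E_0\Big[\xi\sum\chi\,\mathrm{PAV}(\varepsilon)\Big].\tag{6}$$

Put $\mu_{2K+1-i}=-\mu_i$. The conditional mean $\bar\varepsilon=\mathbb E[\varepsilon\mid\mu]$ then equals $\kappa_i+\chi\mu_i$ in every window $i\le2K$. Consecutive $\kappa_i$ differ by $2\delta$ and $|\mu_i|\le\delta$, so each window of $\bar\varepsilon$ is fitted separately. Hence $\mathrm{PAV}(\bar\varepsilon)=\kappa_i+\chi(\mu_i)_+$, and
$$\sum\chi\,\mathrm{PAV}(\bar\varepsilon)=2\ell\sum_{i\le K}|\mu_i|.$$

Condition on $\mu$. Apply Proposition 1 to $f_j(y)=y-\bar\varepsilon_j$ and $\hat f_j(y)=y-\varepsilon_j$ on $[-1,1]$, with $p=1$ and $B=2$. The two classes are the lower $K$ windows and the upper $K$ windows. We obtain
$$\mathbb E\sum|\mathrm{PAV}(\varepsilon)-\mathrm{PAV}(\bar\varepsilon)|\le CM^{2/3}.$$
By moment matching, the expectation in (6) is at least
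$$K\ell\,\frac{c\delta}k-CM^{2/3}\ge\Big(\frac c{96c_0}-C\Big)M^{2/3}.$$
Choose $c_0$ so that the bracket is at least $1$. Then $\eta\ge M^{-1/3}/24$. Also $\eta\le1$, because all entries of $z-\tau$ at $\boldsymbol w_0$ have magnitude at most $1/2$.

Finally, strong convexity gives $\|\boldsymbol w_\theta-\boldsymbol w_0\|\le|\theta|\eta/\sigma\le\eta/2$, so $\boldsymbol w_\theta\in\mathcal W$. The regularizer cancels in $\Delta$, so $\nabla\Delta$ is $1$-Lipschitz and $\|\nabla\Delta(\boldsymbol w_\theta)\|\ge\eta/2$. As $\nabla\bar G_{\theta'}$ is $2$-Lipschitz,
$$2\|\boldsymbol w_\theta-\boldsymbol w_{\theta'}\|\ge\|\nabla\bar G_{\theta'}(\boldsymbol w_\theta)\|=|\theta-\theta'|\,\|\nabla\Delta(\boldsymbol w_\theta)\|\ge|\theta-\theta'|\,\eta/2.\qquad\square$$

### 4.3 Information in the Comparisons

**Lemma 6.** *The learner's observations in the first $t$ rounds are a function of an experiment with Fisher information $O(t\min\{1,q/n_*\})$ at every $\theta$. With full feedback, the bound is $O(t)$.*

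*Proof.* Generate the four random bijections lazily. For each kind of row, put its $K\ell$ pairs in a uniformly random queue. When the learner first touches a row of that kind, assign it the next pair in the queue. By symmetry, this does not change the distribution of the game. The pair and its signs determine the position of the row.

Let $Z$ consist of $\omega$ and the first $n_*$ pairs of each queue, together with their signs. Call a round *long* if the learner touches more than $n_*$ rows. A round is long with probability at most $2q/n_*$. Whether it is long is determined by $Z$, the past and the learner's random seed.

Our experiment reveals the seed and, in every round, $Z$. In a long round it also reveals $\xi$ and the whole order. This determines all the learner's observations.

*The variable $Z$ says little about $\xi$.* Condition on the queues, and let $N_i$ be the number of distinct pairs from window $i\le K$ that appear in $Z$. Relative to $\mu_i=0$, the likelihood ratio of their signs is
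$$\prod_{r\le N_i}(1+\mu_iR_r),\qquad R_r=\frac{\chi_r\varepsilon_r}{1+\kappa_i\varepsilon_r}.$$
Under $\mu_i=0$, the $R_r$ are independent and centered, with variance $1/(1-\kappa_i^2)\le4/3$.

Expand the product and average over $\nu_+$ and over $\nu_-$. In the difference of the two averages, all terms of degree at most $k$ cancel. The remaining terms are orthogonal, so the squared $L^2$ norm of the difference is at most
$$4\sum_{j>k}\binom{N_i}j\Big(\frac{4\delta^2}3\Big)^j.\tag{7}$$

A window has $2\ell$ pairs, and each pair is in two queues. Any $j$ specified pairs all appear in $Z$ with probability at most $(2n_*/(K\ell))^j$. Hence $\mathbb E\binom{N_i}j\le(4n_*/K)^j/j!$, and the expectation of (7) is at most
$$4\sum_{j>k}\frac{(k/3)^j}{j!}\le4\sum_{j>k}(e/3)^j\lesssim(e/3)^k.$$

Given $\xi$ and the queues, the windows $i\le K$ are independent. By subadditivity and Cauchy–Schwarz, the total variation distance $\mathrm{TV}$ between the laws of $Z$ given $\xi=1$ and $\xi=-1$, at $\theta=0$, satisfies
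$$\mathrm{TV}\lesssim K(e/3)^{k/2}\lesssim1/M.$$

*The Fisher information.* Put $\Lambda=\mathbb E_0[\xi\mid Z]$, so that $|\Lambda|\le1$ and $\mathbb E_0|\Lambda|=\mathrm{TV}$. Given the past, the likelihood ratio of a round relative to $\theta=0$ is $1+\theta W$. Here $W=\omega\xi$ in a long round, and $W=\omega\Lambda$ otherwise. The full likelihood is thus a positive polynomial in $\theta$, and the experiment is regular.

The scores $W/(1+\theta W)$ of successive rounds are martingale differences, so their second moments add. Each second moment is at most $4$, whatever the feedback. It is also at most
$$4\,\mathbb P_\theta(\text{long})+4\,\mathbb E_\theta\Lambda^2\le8q/n_*+8\,\mathrm{TV}\lesssim q/n_*.\qquad\square$$

### 4.4 From Estimation to Regret

*Proof of Theorem 2.* Draw $\theta$ from a fixed prior on $[-\sigma/2,\sigma/2]$ that meets the conditions of the van Trees inequality. The feature matrix never changes, so given $\theta$, the cost $G_t$ is independent of $\boldsymbol w_t$. Comparing with $\boldsymbol w_\theta$ gives
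$$\mathbb E\,\mathrm{Reg}_T\ge\sum_t\mathbb E\big[\bar G_\theta(\boldsymbol w_t)-\bar G_\theta(\boldsymbol w_\theta)\big]\ge\frac\sigma2\sum_t\mathbb E\|\boldsymbol w_t-\boldsymbol w_\theta\|^2.$$

Let $\hat\theta_t$ minimize $\|\boldsymbol w_t-\boldsymbol w_{\theta'}\|$ over $\theta'$. Then $\|\boldsymbol w_{\hat\theta_t}-\boldsymbol w_\theta\|\le2\|\boldsymbol w_t-\boldsymbol w_\theta\|$. Lemmas 5 and 6 and the van Trees inequality give
$$\mathbb E\,\mathrm{Reg}_T\gtrsim M^{-2/3}\sum_{t=1}^T\frac1{1+q(t-1)/n_*}\ge M^{-2/3}\,\frac{n_*}q\log\Big(1+\frac{qT}{n_*}\Big).$$
Since $M/\log^2M\lesssim n_*\le M$, this is the second term of the theorem.

For the first term, run the construction with $M_0$ in place of $M$ and use the information bound $O(t)$. The same calculation gives $\mathbb E\,\mathrm{Reg}_T\gtrsim\sum_{t\le T}1/t$. The larger of the two lower bounds is at least half their sum. $\square$

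**Summary:** When $T\ge m^2$, regret $O(\log T)$ requires $\Omega(m^{1/3}/\log^2m)$ comparisons per round.

It is also essential that the budget is an average. Take $M=m\le T$, and consider a learner that never exceeds $n_*/2=\Theta(m/\log^2m)$ comparisons in a round. It has no long rounds, so the proof gives it the same lower bound as a learner with $q=1$.

## 5 CONCLUSION

Logarithmic regret for margin equipped retargeting needs only a small part of each permutation. A polylogarithmic number of probes per round is enough. With pairwise comparisons, about $m^{1/3}$ per round are necessary and sufficient over long horizons, and Theorems 1 and 2 give the regret for every smaller budget.

The guarantees hold in expectation, and we have not evaluated the algorithms experimentally. The factor $\log^3M$ between the two comparison bounds remains open, as does the exact number of probes required.
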